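# Nearest Neighbour with Bandit Feedback via Tree Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the main theorem of Pasteris, Hicks and Mavroudis on the nearest neighbour rule for adversarial contextual bandits. We obtain the regret bound and the per-trial running time of that theorem with a much simpler algorithm. Each trial receives, on arrival, a permanent binary address of polylogarithmic length, and context tree weighting is run on these addresses. The proof consists of one counting argument and one exponential-weights calculation. The only result that it imports is the textbook order-statistic tree.

## 1 Introduction

In this paper we revisit the *similarity bandit problem* of Pasteris, Hicks and Mavroudis [10]. On each of $T$ trials we are told of a similar earlier trial, we pick one of $K$ actions, and we see the loss of that action only. In the motivating application the earlier trial is the one whose context is nearest to the current context. Joining each trial to its similar trial gives a tree that grows by one leaf per trial, and the goal is to compete with every policy that changes its action across few edges of this tree. The main theorem of [10] achieves this, for arbitrary trees and losses, in $\mathcal{O}(\ln(T)^2\ln(K))$ time per trial.

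The running time is what makes the theorem difficult. The algorithm CBNN of [10] splits the choice of action into binary decisions by *cancellation propagation*. For each decision it maintains contractions of a binarised copy of the tree. It stores each contraction in a self-balancing ternary search tree, locates new vertices by purpose-built searches, and performs dynamic belief propagation. We know of no other proof of the theorem. The later work [11] uses CBNN as a subroutine.

Our proof needs none of these components. We give each trial an *address* of $\mathcal{O}(\ln(T)^2)$ bits that is never revised. We show that any policy is computed from the addresses by a decision tree with $\mathcal{O}(\ln(T)^2)$ internal vertices for each edge across which the policy changes. It then remains to compete with the prunings of one fixed binary tree, which is a classical problem.

The earlier work on which we draw is as follows. Our loss estimates and potential argument are those of EXP4 [1]. The recursion that averages over prunings is context tree weighting [13], which was brought to online learning in [6] and to adversarial contextual bandits in [9]. Section 4.3 is essentially the binary-tree algorithm of [9]. The running time given there is linear in $K$, and we make it logarithmic by sampling from trees of partial sums [14].

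For a graph known in advance, [7] replaced the graph by its depth-first order. The bandit algorithms of [8] and [5] build binary hierarchies over such an order, with [8] achieving time logarithmic in $K$. We apply this idea separately to each dyadic block of trials, in the spirit of the logarithmic method of [2]. Tree weighting over dyadic blocks of time alone appears in [12]. Our contribution is the addressing scheme and its analysis (Theorem 4.2).

## 2 Notation

We write $[m]:=\{1,\dots,m\}$, and $[\![p]\!]$ for the indicator of a predicate $p$. The binary and natural logarithms are $\log$ and $\ln$. All strings are binary. The empty string is $\varepsilon$, the length of $\sigma$ is $|\sigma|$, juxtaposition denotes concatenation, and $\sigma\preceq\sigma'$ means that $\sigma$ is a prefix of $\sigma'$, possibly equal to it. A vertex of a rooted tree counts as its own ancestor and its own descendant.

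As in [10], operations on real numbers take constant time, including evaluating an exponential and drawing uniformly from $[0,1]$. All of our time bounds are worst-case.

## 3 Results

### 3.1 The General Result

Fix $K,T\ge2$. Before play begins, *Nature* secretly fixes a loss vector $\boldsymbol{\ell}_t\in[0,1]^K$ for every $t\in[T]$ and a trial $n(t)\in[t-1]$ for every $t\in[T]\setminus\{1\}$. Trial $t$ has three steps:

1. *Learner* is told $n(t)$, unless $t=1$.
2. Learner plays an action $a_t\in[K]$.
3. Learner is told $\ell_{t,a_t}$.

A *policy* is a vector $\boldsymbol{y}\in[K]^T$. The next two definitions are those of [10].

**Definition 3.1.** *The regret against a policy $\boldsymbol{y}$ is:*
$$R(\boldsymbol{y}):=\sum_{t\in[T]}(\ell_{t,a_t}-\ell_{t,y_t}).$$

**Definition 3.2.** *The complexity of a policy $\boldsymbol{y}$ is:*
$$\Phi(\boldsymbol{y}):=1+\sum_{t=2}^{T}[\![y_t\ne y_{n(t)}]\!].$$

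Let $L:=\max\{2,\lceil\log(T)\rceil\}$. We call our algorithm ATW, for *address tree weighting*.

**Theorem 3.3.** *For every value of its one parameter $\rho>0$,* ATW *satisfies, for every policy $\boldsymbol{y}\in[K]^T$:*
$$\mathbb{E}[R(\boldsymbol{y})]\le\left(\rho+\frac{\Phi(\boldsymbol{y})}{\rho}\right)L\sqrt{\tfrac32KT\ln(4K)}\;\in\;\tilde{\mathcal{O}}\left(\left(\rho+\frac{\Phi(\boldsymbol{y})}{\rho}\right)\sqrt{KT}\right),$$
*the expectation being over the algorithm's random choices. It does no work before the first trial, and each trial takes time $\mathcal{O}(\ln(T)^2\ln(K))$.*

This is Theorem 3.3 of [10], with ATW in place of CBNN. The time bound also implies that the space used is quasi-linear. The two algorithms differ in the factor hidden by $\tilde{\mathcal{O}}$. For ATW it is $\ln(T)\sqrt{\ln(K)}$, which is $\sqrt{\ln(T)}$ times the factor computed for CBNN in Appendix B of [10].

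### 3.2 Bandits in a Metric Space

When each trial comes with a context in a metric space, [10] chooses $n(t)$ by approximate nearest neighbour search among the earlier contexts. Its metric and euclidean regret bounds come from bounding $\Phi$ geometrically and then applying the statement of the main theorem. They use no other property of CBNN, so ATW can be substituted for it.

## 4 The Algorithm

This section describes the two parts of ATW and states one theorem about each. The proofs are in Appendix A. Throughout, we view $[T]$ as a tree with root $1$ in which $n(t)$ is the parent of $t$. For convenience we put $n(1):=0$.

### 4.1 A Simple Case: the Tree is Known

Suppose that each trial $t$ has an *address* $A(t)\in\{0,1\}^D$, and that these addresses are distinct.

**Definition 4.1.** *A string $\sigma$ is mixed for a policy $\boldsymbol{y}$ if there are trials $s,t$ with $\sigma\preceq A(s)$, $\sigma\preceq A(t)$ and $y_s\ne y_t$. The number of such strings is denoted by $M(\boldsymbol{y})$.*

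The mixed strings are the internal vertices of the decision tree that reads $A(t)$ bit by bit until $y_t$ is determined. Section 4.3 bounds the regret in terms of $M(\boldsymbol{y})$, so we want short addresses that make $M(\boldsymbol{y})$ small.

If the tree were known in advance, we could let $A(t)$ be the position of $t$ in depth-first order, written in binary. The descendants of any vertex would then form an interval, and each edge across which $\boldsymbol{y}$ changes would account for $\mathcal{O}(\ln(T))$ mixed strings, namely prefixes of the two endpoints of its interval. In our problem these positions shift as leaves arrive. We therefore use positions only within blocks of trials that are already over.

### 4.2 Addresses

For each *level* $i\in[L]$, cut $[2^L]$ into $2^{i-1}$ intervals of equal length, called *blocks*. Let $B_i(t)$ be the level-$i$ block containing $t$. We denote the first and second halves of a block $B$ by $B^-$ and $B^+$.

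Each block $B$ has a list $\Lambda(B)$, which starts with a single dummy entry $\star$. When a trial $t\in B^-$ arrives, we insert it immediately after $n(t)$ if $n(t)\in B^-$, and immediately after $\star$ otherwise. Positions are numbered from $1$, so $\star$ always has position $1$. The list reaches its final state before any trial of $B^+$ arrives.

Writing $B:=B_i(t)$, we define the $i$-th *digit* of $t$ by:
$$x_i(t):=\begin{cases}0&\text{if }t\in B^-,\\ 1&\text{if }t\in B^+\text{ and }t\text{ has no ancestor in }B^-,\\ \text{the position in }\Lambda(B)\text{ of the latest ancestor of }t\text{ in }B^-&\text{otherwise.}\end{cases}$$
A digit is at most $2^{L-1}+1<2^L$, so we identify it with its $L$-bit representation, most significant bit first. The address of $t$ is the concatenation:
$$A(t):=x_1(t)\,x_2(t)\cdots x_L(t),$$
which has length $D:=L^2$. Algorithm 1 computes it.

---

**Algorithm 1** ADDRESS at trial $t$

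For each $i\in[L]$, with $B:=B_i(t)$, perform whichever of the following applies:

1. If $t\in B^-$, insert $t$ into $\Lambda(B)$ and set $x_i(t)\leftarrow0$.
2. If $t\in B^+$ and $n(t)\notin B$, set $x_i(t)\leftarrow1$.
3. If $t\in B^+$ and $n(t)\in B^-$, set $x_i(t)$ to the position of $n(t)$ in $\Lambda(B)$.
4. If $t\in B^+$ and $n(t)\in B^+$, set $x_i(t)\leftarrow x_i(n(t))$.

---

Here is an example with $T=8$, in which the level-$1$ list is $(\star,1,3,2,4)$.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $n(t)$ | – | 1 | 1 | 2 | 4 | 3 | 5 | 2 |
| digits | 0,0,0 | 0,0,2 | 0,2,0 | 0,3,1 | 5,0,0 | 3,0,1 | 5,3,0 | 4,1,1 |

The proper descendants of trial $2$ are the trials whose first digit lies in $\{4,5\}$ or whose first two digits are $0,3$. In general, at most one interval per level is needed to describe the proper descendants of a vertex. This leads to the following theorem.

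**Theorem 4.2.** *Algorithm 1 computes $A(t)$ in time $\mathcal{O}(L^2)$ and needs no initialisation. The addresses are distinct, and every policy $\boldsymbol{y}$ satisfies:*
$$M(\boldsymbol{y})\le3L^2(\Phi(\boldsymbol{y})-1).$$

Permanent labels from which ancestry in a growing tree can be decided require $\Omega(T)$ bits [3]. Our addresses can be short because the intervals describing the descendants of $v$ depend on later trials. They cannot be read from $A(v)$ and are used only in the analysis.

### 4.3 Tree Weighting

This part works with any distinct addresses of length $D$ that are fixed before play and revealed on their own trials. It has a learning rate $\eta>0$. Let $p_t$ be the distribution, defined below, from which $a_t$ is drawn, and define the loss estimates:
$$\hat\ell_{t,a}:=[\![a=a_t]\!]\,\ell_{t,a}/p_t(a).$$
For every string $\sigma$ with $|\sigma|\le D$, every action $a$ and every $t\in[T+1]$, let:
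$$w_t(\sigma,a):=\frac1K\exp\Bigg(-\eta\sum_{s<t\,:\,\sigma\preceq A(s)}\hat\ell_{s,a}\Bigg)\quad;\quad E_t(\sigma):=\sum_{a\in[K]}w_t(\sigma,a)$$
and:
$$W_t(\sigma):=\begin{cases}E_t(\sigma)&\text{if }|\sigma|=D,\\ \frac12E_t(\sigma)+\frac12W_t(\sigma0)W_t(\sigma1)&\text{if }|\sigma|<D.\end{cases}\tag{1}$$
These quantities change on trial $t$ only if $\sigma\preceq A(t)$. Until the first such trial we have $E_t(\sigma)=W_t(\sigma)=1$.

On trial $t$, let $\sigma_d$ be the prefix of $A(t)$ of length $d$. Define the *stopping probabilities*:
$$\lambda_d:=\frac{E_t(\sigma_d)}{2W_t(\sigma_d)}\quad(0\le d<D)\quad;\quad\lambda_D:=1.$$
We visit $\sigma_0,\sigma_1,\dots$ in turn and, on reaching $\sigma_d$, stop with probability $\lambda_d$. Having stopped at $\sigma_d$, we play $a$ with probability $w_t(\sigma_d,a)/E_t(\sigma_d)$. The distribution $q_d$ of the action, given that $\sigma_d$ is reached, therefore satisfies:
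$$q_d(a)=\lambda_d\frac{w_t(\sigma_d,a)}{E_t(\sigma_d)}+(1-\lambda_d)\,q_{d+1}(a),\tag{2}$$
where the last term is absent when $d=D$. We have $p_t=q_0$, which is positive on every action.

---

**Algorithm 2** WEIGHT at trial $t$

1. Compute $\lambda_0,\dots,\lambda_D$ and draw $a_t$ by the walk above.
2. Compute $p_t(a_t)$ from Equation (2) with $a=a_t$, for $d=D,\dots,0$.
3. Play $a_t$ and receive $\ell_{t,a_t}$.
4. For $d=D,\dots,0$, multiply $w(\sigma_d,a_t)$ by $\exp(-\eta\ell_{t,a_t}/p_t(a_t))$, update $E(\sigma_d)$, and recompute $W(\sigma_d)$ from Equation (1).

---

**Theorem 4.3.** *Algorithm 2 can be implemented in $\mathcal{O}(D\ln(K))$ time per trial with no initialisation. For every policy $\boldsymbol{y}$ it achieves:*
$$\mathbb{E}[R(\boldsymbol{y})]\le\frac{(M(\boldsymbol{y})+1)\ln(4K)}{\eta}+\frac{\eta KT}{2}.$$

### 4.4 ATW

On each trial ATW runs Algorithm 1 and then Algorithm 2, with:
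$$\eta:=\rho L\sqrt{\frac{6\ln(4K)}{KT}}.$$
The numbers $L$ and $\eta$ are computed on the first trial.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[2] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4), 1980.

[3] E. Cohen, H. Kaplan and T. Milo. Labeling dynamic XML trees. *PODS*, 2002.

[4] T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein. *Introduction to Algorithms*, third edition. MIT Press, 2009.

[5] J. Fakcharoenphol and C. Prompak. Stochastic contextual bandits with graph-based contexts. arXiv:2305.01470, 2023.

[6] D. P. Helmbold and R. E. Schapire. Predicting nearly as well as the best pruning of a decision tree. *Machine Learning*, 27(1), 1997.

[7] M. Herbster, G. Lever and M. Pontil. Online prediction on large diameter graphs. *NIPS*, 2008.

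[8] M. Herbster, S. Pasteris, F. Vitale and M. Pontil. A gang of adversarial bandits. *NeurIPS*, 2021.

[9] M. Mohaghegh Neyshabouri, K. Gokcesu, H. Ozkan and S. S. Kozat. An asymptotically optimal contextual bandit algorithm using hierarchical structures. arXiv:1612.01367, 2016.

[10] S. Pasteris, C. Hicks and V. Mavroudis. Nearest neighbour with bandit feedback. *NeurIPS*, 2023. arXiv:2306.13773.

[11] S. Pasteris, C. Hicks and V. Mavroudis. A hierarchical nearest neighbour approach to contextual bandits. arXiv:2312.09332, 2023.

[12] J. Veness, M. White, M. Bowling and A. György. Partition tree weighting. arXiv:1211.0587, 2012.

[13] F. M. J. Willems, Y. M. Shtarkov and T. J. Tjalkens. The context-tree weighting method: basic properties. *IEEE Transactions on Information Theory*, 41(3), 1995.

[14] C. K. Wong and M. C. Easton. An efficient method for weighted sampling without replacement. *SIAM Journal on Computing*, 9(1), 1980.

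## A Proofs

### A.1 Theorem 3.3

The addresses depend only on $n(\cdot)$, so they are fixed before play. By Theorem 4.2 they are distinct and $M(\boldsymbol{y})+1\le3L^2\Phi(\boldsymbol{y})$. Theorem 4.3 and our choice of $\eta$ then give:
$$\mathbb{E}[R(\boldsymbol{y})]\le\frac{3L^2\Phi(\boldsymbol{y})\ln(4K)}{\eta}+\frac{\eta KT}{2}=\left(\frac{\Phi(\boldsymbol{y})}{\rho}+\rho\right)L\sqrt{\tfrac32KT\ln(4K)}.$$
Neither part needs initialisation. Since $D=L^2$, together they take $\mathcal{O}(L^2\ln(K))$ time per trial. □

### A.2 Theorem 4.2

**Computation.** The proper ancestors of $t>1$ are the ancestors of $n(t)$, of which $n(t)$ is the latest. Hence the four cases of Algorithm 1 agree with the definition of $x_i(t)$.

We store each list in an order-statistic tree, that is, a red-black tree with subtree sizes. Given a pointer to an entry of a list of length $m$, this structure finds the position of that entry, or inserts a new entry immediately after it, in worst-case time $\mathcal{O}(\ln(m+1))$ [4, Section 14.1]. Each list is created on the first trial of its block. Each trial records its digits and pointers to its list entries. A trial thus makes at most one insertion or position query per level, for a total time of $\mathcal{O}(L^2)$.

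**Distinctness.** The digit $x_i(t)$ is zero exactly when $t$ is in the first half of $B_i(t)$. The half containing $t$ is $B_{i+1}(t)$ if $i<L$, and is $\{t\}$ if $i=L$. So the first $i-1$ digits of $t$ determine $B_i(t)$, and $A(t)$ determines $t$.

**Mixed strings.** Fix a trial $v$. Call a level $i$ *open* if $v\in B_i(v)^-$. For an open level $i$, let $\alpha_i:=x_1(v)\cdots x_{i-1}(v)$, and let $I_i$ be the set of positions that descendants of $v$ occupy in the final list $\Lambda(B_i(v))$.

**Lemma A.1.** *Each $I_i$ is an interval of integers. A trial $t\ne v$ is a descendant of $v$ if and only if $\alpha_ih\preceq A(t)$ for some open level $i$ and some $h\in I_i$.*

*Proof.* When $v$ enters a list, it is its own only descendant there. Any descendant that enters later has its parent in the list, and goes immediately after that parent, which is also a descendant. Any other trial goes immediately after $\star$ or a non-descendant. Neither kind of insertion breaks the run of descendants, so $I_i$ is an interval.

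Suppose that $\alpha_ih\preceq A(t)$ with $h\in I_i$. Then $t$ and $v$ share their first $i-1$ digits, so $B_i(t)=B_i(v)$. As $x_i(t)=h\ge2$, position $h$ of this block's list holds an ancestor of $t$. As $h\in I_i$, that ancestor is a descendant of $v$, and hence so is $t$.

Conversely, let $t\neq v$ be a descendant of $v$, and let $i$ be the last level at which $t$ and $v$ lie in the same block $B$. Since $v<t$, we have $v\in B^-$ and $t\in B^+$, so $i$ is open. The latest ancestor of $t$ in $B^-$ lies on the path from $v$ to $t$, so $x_i(t)\in I_i$.

At a level $j<i$, the trials $t$ and $v$ lie in the same half of their block. If this is the first half, then $x_j(t)=x_j(v)=0$. If it is the second half, then the whole of the first half precedes $v$. Since $t$ and $v$ have the same ancestors among the trials preceding $v$, we again have $x_j(t)=x_j(v)$. Hence $\alpha_ix_i(t)\preceq A(t)$. □

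Say that $v$ *splits* a string $\sigma$ if $\sigma\preceq A(t)$ for some descendant $t$ of $v$ and $\sigma\preceq A(s)$ for some non-descendant $s$ of $v$.

**Lemma A.2.** *The trial $v$ splits at most $3L^2$ strings.*

*Proof.* A split string is shared by two addresses, so it has length less than $L^2$. Hence at most $L^2$ split strings are prefixes of $A(v)$.

Let $\sigma$ be any other split string, with $t$ and $s$ as in the definition. Then $t\ne v$, so Lemma A.1 gives an open level $i$ and some $h\in I_i$ with $\alpha_ih\preceq A(t)$. We cannot have $\sigma\preceq\alpha_i$, since $\alpha_i\preceq A(v)$. We cannot have $\alpha_ih\preceq\sigma$, since Lemma A.1 would then make $s$ a descendant of $v$. Therefore $\sigma=\alpha_i\tau$ for a non-empty proper prefix $\tau$ of $h$.

The $L$-bit numbers that begin with $\tau$ form an interval. It contains $h$, which is in $I_i$. It also contains $x_i(s)$, which by Lemma A.1 is not in $I_i$. So it contains an endpoint of $I_i$, which means that $\tau$ is a prefix of that endpoint. Thus $\sigma$ is determined by the level $i$, one of two endpoints, and the length of $\tau$. This leaves at most $2L^2$ possibilities. □

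Now let $\sigma$ be mixed for $\boldsymbol{y}$, as witnessed by trials $s$ and $t$. Since $y_s\ne y_t$, the tree path between $s$ and $t$ contains an edge $\{v,n(v)\}$ with $y_v\ne y_{n(v)}$. Exactly one of $s$ and $t$ is a descendant of $v$, so $v$ splits $\sigma$. There are $\Phi(\boldsymbol{y})-1$ trials $v>1$ with $y_v\ne y_{n(v)}$, so Lemma A.2 gives $M(\boldsymbol{y})\le3L^2(\Phi(\boldsymbol{y})-1)$. □

### A.3 Theorem 4.3

**Computation.** We keep the prefixes of the addresses seen so far in a binary trie. A string that is absent from the trie has $W=1$.

A string $\sigma$ in the trie stores $W(\sigma)$ and a binary tree of partial sums, obtained by repeatedly halving the range $[K]$. Each vertex of this tree holds the sum of $w(\sigma,a)$ over the actions $a$ in its range, so the root holds $E(\sigma)$. A vertex is created only when a weight in its range is first updated, and a missing vertex with $r$ actions in its range stands for the sum $r/K$. So nothing has to be initialised.

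Reading or changing one weight involves a single root-to-leaf path. So does drawing $a$ with probability $w(\sigma,a)/E(\sigma)$: descend from the root, choosing each child with probability proportional to its sum. Each of these operations takes $\mathcal{O}(\ln(K))$ time, and Algorithm 2 performs $\mathcal{O}(D)$ of them, along with $\mathcal{O}(D)$ constant-time steps.

**Regret.** We bound $W_{T+1}(\varepsilon)$ from above and from below.

**Lemma A.3.** *We have:*
$$\ln(W_{T+1}(\varepsilon))\le-\eta\sum_{t\in[T]}\ell_{t,a_t}+\frac{\eta^2}{2}\sum_{t\in[T]}\frac1{p_t(a_t)}.$$

*Proof.* Fix a trial $t$. By the definition of the weights, for $0\le d\le D$:
$$\frac{E_{t+1}(\sigma_d)}{E_t(\sigma_d)}=\sum_{a\in[K]}\frac{w_t(\sigma_d,a)}{E_t(\sigma_d)}\exp(-\eta\hat\ell_{t,a}).$$
For $d<D$, one of $\sigma_d0$ and $\sigma_d1$ is $\sigma_{d+1}$, and the value of $W$ at the other does not change on trial $t$. Equation (1) therefore gives:
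$$\frac{W_{t+1}(\sigma_d)}{W_t(\sigma_d)}=\lambda_d\frac{E_{t+1}(\sigma_d)}{E_t(\sigma_d)}+(1-\lambda_d)\frac{W_{t+1}(\sigma_{d+1})}{W_t(\sigma_{d+1})}.$$
The same holds for $d=D$ with the last term absent. Comparing with Equation (2), downward induction on $d$ shows that:
$$\frac{W_{t+1}(\sigma_d)}{W_t(\sigma_d)}=\sum_{a\in[K]}q_d(a)\exp(-\eta\hat\ell_{t,a}).$$
Take $d=0$ and use the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ to get:
$$\frac{W_{t+1}(\varepsilon)}{W_t(\varepsilon)}\le1-\eta\ell_{t,a_t}+\frac{\eta^2\ell_{t,a_t}^2}{2p_t(a_t)}.$$
Now apply $\ln(1+z)\le z$ and $\ell_{t,a_t}^2\le1$, sum over $t$, and recall that $W_1(\varepsilon)=1$. □

Fix a policy $\boldsymbol{y}$. For a string $\sigma$, let $m(\sigma)$ be the number of mixed strings $\sigma'$ with $\sigma\preceq\sigma'$, and let:
$$H(\sigma):=\sum_{t\in[T]\,:\,\sigma\preceq A(t)}\hat\ell_{t,y_t}.$$

**Lemma A.4.** *Every string $\sigma$ with $|\sigma|\le D$ satisfies:*
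$$W_{T+1}(\sigma)\ge2\,(4K)^{-m(\sigma)-1}\exp(-\eta H(\sigma)).$$

*Proof.* We use downward induction on $|\sigma|$. If $\sigma$ is not mixed, then $m(\sigma)=0$ and there is an action $a$ such that $y_t=a$ whenever $\sigma\preceq A(t)$. Hence:
$$W_{T+1}(\sigma)\ge\tfrac12w_{T+1}(\sigma,a)=\frac1{2K}\exp(-\eta H(\sigma)),$$
which is the claim.

If $\sigma$ is mixed, then $|\sigma|<D$ because the addresses are distinct. In this case $m(\sigma)=m(\sigma0)+m(\sigma1)+1$ and $H(\sigma)=H(\sigma0)+H(\sigma1)$. The inductive hypothesis gives:
$$W_{T+1}(\sigma)\ge\tfrac12W_{T+1}(\sigma0)W_{T+1}(\sigma1)\ge2\,(4K)^{-m(\sigma0)-m(\sigma1)-2}\exp(-\eta H(\sigma)),$$
which is again the claim. □

Since $m(\varepsilon)=M(\boldsymbol{y})$, Lemma A.3 and Lemma A.4 at $\sigma=\varepsilon$ together give:
$$\sum_{t\in[T]}\ell_{t,a_t}-\sum_{t\in[T]}\hat\ell_{t,y_t}\le\frac{(M(\boldsymbol{y})+1)\ln(4K)}{\eta}+\frac\eta2\sum_{t\in[T]}\frac1{p_t(a_t)}.$$
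Conditional on the trials before $t$, the expectation of $\hat\ell_{t,y_t}$ is $\ell_{t,y_t}$ and the expectation of $1/p_t(a_t)$ is $K$. Taking expectations of both sides completes the proof. □
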